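# Agnostic Independent Component Analysis with Unknown Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) describes data as an affine image of a vector with independent coordinates. We consider data that fit this description only approximately. Suppose the data distribution is within squared Hellinger distance $\eta$ of an ICA model whose sources are unknown and log-concave, each either Gaussian or noticeably non-Gaussian. We give a polynomial time algorithm that outputs an ICA density within squared Hellinger distance $O(\eta)$. The error does not depend on the dimension and is optimal up to a constant. To our knowledge, such a guarantee was available only for uniform sources and for Gaussians. Under standard lattice assumptions, neither hypothesis on the sources can be dropped.

## 1. Introduction

In ICA one observes samples of $X=AS+b$, where $A$ is invertible and $S\in\mathbb R^n$ has independent coordinates, called sources. Neither $A$ nor the laws of the sources are known. Anderson's thesis [And17] makes two points about this model. The first is that ICA is a primitive for learning other distributions, such as uniform distributions on simplices and $\ell_p$ balls. The second is that reweighting can protect ICA from wild samples, which suggests a link with robust statistics.

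The guarantees in [And17] assume that the model holds exactly. If the data are only close to an ICA model, can one efficiently find a model that is nearly as close in statistical distance, with no loss in the dimension?

Robust estimation of $A$ does not answer this. For uniform sources, errors $\delta_1,\dots,\delta_n$ in the rows of $A^{-1}$ change the law by about $\sum_i\delta_i$ in total variation. Robust moment estimators control $\sum_i\delta_i^2$, which loses a factor $\sqrt n$. The right measure of error depends on how steeply each unknown density falls off. That behavior can be decided by events of probability $1/n$, far below the level of corruption.

### 1.1 Main result

Write $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, so that $H^2/2\le d_{TV}\le H$. Let $\kappa_j$ denote the $j$th cumulant.

**Theorem 1 (Agnostic ICA).** *Fix $k\ge3$ and $\Delta>0$. Let $P$ be the law of $AS+b$, where $\|A\|,\|A^{-1}\|,|b|\le R$ and the $S_i$ are independent and log-concave with mean $0$ and variance $1$. Assume that each $S_i$ is Gaussian or has $\max_{3\le j\le k}|\kappa_j(S_i)|\ge\Delta$. Given $\eta$, $R$ and samples from any $G$ with $H^2(G,P)\le\eta$, Algorithm 1 outputs an ICA density $\hat P$ with histogram sources such that*
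$$H^2(\hat P,P)\le C(k,\Delta)\,\eta$$
*with probability $0.99$. Its time and sample complexity are $\mathrm{poly}_{k,\Delta}(n,R,1/\eta)$.*

The hypothesis covers every $G$ with $d_{TV}(G,P)\le\eta/2$. Error $\Omega(\eta)$ is unavoidable, because $G$ may equal a second ICA model at squared distance $\eta$ from $P$. The theorem does not cover heavy tails, and its bound in total variation is $O(\sqrt\eta)$ in general.

**Corollary 2.** *Fix $p\in[1,\infty]\setminus\{2\}$. Given samples from a distribution within total variation distance $\eta$ of the uniform distribution on $AB_p^n$, one can learn that body in time $\mathrm{poly}(n,R,1/\eta)$ to total variation error $O_p(\sqrt\eta)$. For $p=\infty$ the error is $O(\eta)$.*

**Theorem 3 (Both hypotheses are needed).** *Assume that the lattice problems GapSVP and SIVP have no polynomial time quantum approximation within polynomial factors. Then no polynomial time algorithm outputs an efficiently evaluable density within total variation distance $1/4$ of $P$ in either of these settings:*

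*(a) The sources are bounded, each has $|\kappa_4|\ge1$, all but one are uniform, and $\eta$ is any fixed inverse polynomial in $n$.*

*(b) The sources are log-concave and $G=P$, but nothing is assumed about cumulants.*

**Idea of the algorithm.** Cumulants give a separating matrix with Frobenius error $O(\sqrt\eta)$, which we then refine. Let $y$ be the currently separated data. For an increasing function $F$, the covariance of $F(y_i)$ with the other coordinates points along the error in row $i$. This covariance is a point of the centroid body, the main tool of [And17]. It is most informative when $F$ rises where the density of $y_i$ is steep, and we find such an $F$ at every scale by concave maximization. Beforehand, we reweight the data until they satisfy a variance inequality that holds for product distributions. This forces all rows and all scales to share a single error budget.

**Idea of the analysis.** While the rows are inexact, even clean data are not independent. If this dependence were treated as corruption, it would be as large as the signal. The key step, Lemma 7, shows that the clean data are dominated by a product distribution outside a set whose mass is an arbitrarily small fraction of the current error. Each round then halves the error.

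**Previous work.** The closest result is by Jia, Kothari and Vempala [JKV23], who learn a parallelepiped to total variation error $O(\eta)$. The case $p=\infty$ of Corollary 2 is theirs, and they allow an adversary that inspects the sample. They correct a facet using a robust mean of the points beyond it, and our update generalizes that idea. Robust estimates of the mixing matrix appear in [LRV16, KSS18]. Log-concave ICA was studied as a statistical model in [SY12, KCR24].

Spectral reweighting is the filter of [DKK+16], who treat Gaussians and binary product distributions. Our first estimate adapts the use of the Poincaré inequality in [KSS18] and the random contractions of [SS17]. The modulus in Section 4 is a variant of smoothed Fisher information [GLPV22], and our choice of scale follows Lepski [Lep90].

### 1.2 Organization

Section 3 gives the first estimate. Sections 4 to 7 develop the refinement. Section 8 proves Theorem 1 and Corollary 2, and Section 9 proves Theorem 3.

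## 2. Preliminaries

The symbol $\lesssim$ hides an absolute constant. Since $H^2\le2$, we may assume that $\eta$ is below any constant depending on $k$ and $\Delta$.

### 2.1 Hellinger distance

We use $H$ for all finite measures. It does not increase under randomized maps. For probability measures, $H^2$ is subadditive over products and is at most the relative entropy. Removing mass $\ell$ from a measure moves it by at most $\ell$ in $H^2$.

**Lemma 1.** *Let $P,G$ be probability measures.*

*(a) If $\mu\le4P$, then $|\int h\,d\mu-\mathbb E_Ph|\le3H(\mu,P)(\mathbb E_Ph^2)^{1/2}$.*

*(b) For $\mu=\min(G,4P)$, we have $H(\mu,P)\le H(G,P)$, and $G-\mu$ has mass at most $4H^2(G,P)$.*

*(c) If $H^2(G,P)\le1/2$, then $(\mathbb E_Gh-\mathbb E_Ph)^2\le4H^2(G,P)(\operatorname{Var}_Gh+\operatorname{Var}_Ph)$.*

*Proof.* For (a) and (c), factor the difference of the densities as a difference of squares and use Cauchy–Schwarz. In (c), first center $h$ at the midpoint of its two means. For (b), note that $g\le4(\sqrt g-\sqrt p)^2$ wherever $g>4p$. ∎

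### 2.2 Log-concave and product distributions

We use the following standard facts [Bob99, CW01].

- A log-concave density on $\mathbb R$ with variance $v$ has maximum $\Theta(v^{-1/2})$.
- A product of log-concave densities with unit variances satisfies $\operatorname{Var}h\le12\,\mathbb E|\nabla h|^2$.
- Under a log-concave law, polynomials of degree $k$ satisfy $\|q\|_4\le C_k\|q\|_2$. Affine functions satisfy $\mathbb E\exp(|q|/(C\|q\|_2))\le2$.

A *test* is a family $\Phi$ of functions $\Phi_i:\mathbb R\to\mathbb R^{\{0,\dots,n\}}$, for $i=1,\dots,n$, in which the $i$th coordinate of $\Phi_i$ vanishes. Put
$$h_\Phi(y)=\sum_i\langle\Phi_i(y_i),(1,y)\rangle .$$

**Lemma 2.** *Let $s$ have independent coordinates with variances $O(1)$ and $|\mathbb Es|\le1$. If $\mathbb E\Phi_i(s_i)=0$ for all $i$, then $\mathbb Eh_\Phi(s)^2\lesssim\sum_i\mathbb E|\Phi_i(s_i)|^2$.*

*Proof.* Absorb $\mathbb Es$ into the coordinates $\Phi_{i0}$, so that $s$ is centered. The terms $\Phi_{i0}(s_i)$ and $\Phi_{ij}(s_i)s_j$ are then orthogonal, except for the pairs $(i,j)$ and $(j,i)$. ∎

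The next lemma is the usual decoupling by random selectors [Ver18, Section 6.1].

**Lemma 3.** *Let $z_i=\sum_{j\ne i}a_{ij}(s_j-\mathbb Es_j)$ with vector coefficients $a_{ij}$. Let $\Psi_i(s,z)$ be convex in $z$, and let $\psi$ be convex and nondecreasing. For $I\subseteq[n]$, put $z_i^I=4\sum_{j\notin I}a_{ij}(s_j-\mathbb Es_j)$ if $i\in I$, and $z_i^I=0$ otherwise. Then*
$$\mathbb E\,\psi\Big(\sum_i\Psi_i(s_i,z_i)\Big)\le\max_I\mathbb E\,\psi\Big(\sum_i\Psi_i(s_i,z^I_i)\Big).$$

*Proof.* The average of $z_i^I$ over a uniformly random $I$ is $z_i$. Apply Jensen's inequality. ∎

### 2.3 Reweighting and precision

For a weight $w:\mathbb R^n\to[0,1]$, let $\hat G$ be $wG$ normalized to mass one. Hats denote moments under $\hat G$. To *downweight by* $h$ is to multiply $w$ by $1-h^2/h_{\max}^2$, where $h_{\max}$ is a polynomial bound for $|h|$ on the support of $w$.

Suppose $wG$ is split into a good part $\nu$ and a bad part, and $\int h^2d\nu\le\frac12\int h^2w\,dG$. Then downweighting removes at most twice as much mass as it removes from the bad part. We always have $\hat{\mathbb E}h^2\ge1$, so only polynomially many such steps can occur.

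The algorithm uses the data only through expectations of polynomially bounded functions. We fix inverse polynomials $\xi_1\gg\xi_2\gg\xi_3$, and use them as follows.

- The line is cut into *bins* of length $\xi_1$.
- Quadratic forms in denominators are regularized by $\xi_2I$.
- Each expectation is estimated from fresh samples to within $\xi_3$.

The smooth functions that we replace by binned ones have polynomially bounded Lipschitz constants and coefficients. Our inequalities all tolerate an additive error $(\eta/n)^{O(1)}$. We therefore omit these three errors from the notation.

## 3. A first estimate of the mixing matrix

In this section, hidden constants may depend on $k$ and $\Delta$.

> **Subroutine 1** (Initial separation)
>
> 1. Let $w$ be the indicator of the ball of radius $2R\sqrt{n/\eta}$. Write $\hat m,\hat\Sigma$ for the mean and covariance of $\hat G$.
> 2. While some polynomial $p$ of degree at most $k$ has $\hat{\mathbb E}[\nabla p^T\hat\Sigma\nabla p]=1$ and $\widehat{\operatorname{Var}}\,p>C_1$, downweight by $p-\hat{\mathbb E}p$.
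> 3. Let $T_j$ be the $j$th cumulant tensor of $\hat\Sigma^{-1/2}X$ under $\hat G$, as an $n^2\times n^{j-2}$ matrix. Let $\hat\Pi$ project onto the eigenvectors of $\sum_{j=3}^kT_jT_j^T$ with eigenvalue at least $\Delta^2/2$. It acts on $n\times n$ matrices.
> 4. Repeat $\mathrm{poly}(n)$ times. Let $u$ be the top eigenvector of $\hat\Pi Z$ for a standard Gaussian matrix $Z$. Discard $u$ if $\|\hat\Pi(uu^T)\|_F<0.999$. Otherwise replace $u$ by the top eigenvector of $\hat\Pi(uu^T)$, $O(\log(n/\eta))$ times. Keep $u$ unless $\pm u$ is within $1/2$ of a vector already kept.
> 5. Let $\hat U$ consist of the kept vectors and an orthonormal basis of their orthogonal complement. Output the map $x=\hat U^T\hat\Sigma^{-1/2}(X-\hat m)$.

**Lemma 4 (Correctness of Subroutine 1).** *With high probability the following holds. After permuting the sources, changing their signs and rotating the Gaussian ones, $x=M_0S+m$ under $P$, where $\|M_0-I\|_F+|m|\lesssim\sqrt\eta$.*

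*Proof.* Step 2 is affine invariant, so we analyze it in coordinates where $X=S$.

*Reweighting.* Take $\nu=w\min(G,4P)$ as the good part. The bad part has mass at most $4\eta$, and Step 1 removes mass $O(\eta)$. Suppose the mass removed so far is $O(\eta)$. By Lemma 1(a) and the comparison of norms, $\int q^2d\nu\ge\frac12\mathbb E_Pq^2$ whenever $\deg q\le k$. Hence $\hat\Sigma\succeq I/2$, and the polynomial in Step 2 has $\mathbb E_P|\nabla p|^2\le4$ and $\operatorname{Var}_Pp\le48$. Lemma 1(c) gives
$$\int(p-\hat{\mathbb E}p)^2d\nu\lesssim1+\eta\,\widehat{\operatorname{Var}}\,p .$$
For large $C_1$ this is at most $\frac14\widehat{\operatorname{Var}}\,p$. By induction the total mass removed is $O(\eta)$, so $H^2(\hat G,P)\lesssim\eta$.

*Cumulants.* Let $u$ be a unit vector and $v=u^T\hat\Sigma u$. The stopping rule gives $\widehat{\operatorname{Var}}\langle u,X-\hat m\rangle^2\lesssim v^2$. Lemma 1(c), applied to $\langle u,X\rangle$ and then to this square, gives $v\lesssim1+\sqrt\eta\,v$. Thus $\|\hat\Sigma\|\lesssim1$, and both $P$ and $\hat G$ satisfy $\operatorname{Var}p\lesssim\mathbb E|\nabla p|^2$ for $\deg p\le k$.

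Define symmetric tensors $\mathcal A_j(X)$ by
$$e^{\langle t,X\rangle}/\mathbb E_Pe^{\langle t,X\rangle}=\sum_j\langle\mathcal A_j(X),t^{\otimes j}\rangle/j!.$$
For a symmetric tensor $T$ of order $j\ge1$, the polynomial $p=\langle T,\mathcal A_j\rangle$ has $\mathbb E_Pp=0$. Its derivative $\partial_lp$ is $j$ times the pairing of the $l$th slice of $T$ with $\mathcal A_{j-1}$. Induction on $j$, with Lemma 1(c), gives
$$\mathbb E_Pp^2+\hat{\mathbb E}p^2\lesssim\|T\|_F^2,\qquad|\hat{\mathbb E}p|\lesssim\sqrt\eta\,\|T\|_F .$$
So $\|\hat{\mathbb E}\mathcal A_j\|_F\lesssim\sqrt\eta$ for $1\le j\le k$. Take expectations under $\hat G$ in the series and then its formal logarithm. This shows that the cumulant tensors of $\hat G$ and $P$ up to order $k$ differ by $O(\sqrt\eta)$ in Frobenius norm.

*Rounding.* Return to the original coordinates. By the case $j=2$, the matrix $\hat\Sigma^{-1/2}A$ is within Frobenius distance $O(\sqrt\eta)$ of an orthogonal matrix with columns $u_i$. The cumulant tensors of $S$ are diagonal with bounded entries, so their flattenings have bounded operator norm. Therefore
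$$\Big\|T_j-\sum_i\kappa_j(S_i)u_i^{\otimes j}\Big\|_F\lesssim\sqrt\eta .$$
Let $\Pi$ project onto the span of the $u_iu_i^T$ with $S_i$ non-Gaussian. By the Davis–Kahan theorem, $\mathcal E=\hat\Pi-\Pi$ has $\|\mathcal E\|_F\lesssim\sqrt\eta$.

Fix such an $i$. With probability $n^{-O(1)}$, the coefficient $g$ of $u_iu_i^T$ in $\Pi Z$ is at least $1$ and at least twice every other coefficient in absolute value, while $\|\mathcal EZ\|_F\lesssim\sqrt\eta\,g$. Then $u$ is within $O(\sqrt\eta)$ of $\pm u_i$ and is not discarded.

Conversely, a vector that is not discarded has $\langle u,u_i\rangle^2\ge0.99$ for some $i$. Then $\Pi(uu^T)$ has top eigenvector exactly $u_i$, with a constant gap. Up to sign, the next iterate satisfies
$$|u'-u_i|\lesssim\|\mathcal E(u_iu_i^T)\|_F+\sqrt\eta\,|u-u_i| .$$
Since $\sum_i\|\mathcal E(u_iu_i^T)\|_F^2\le\|\mathcal E\|_F^2$, the kept vectors have total squared error $O(\eta)$. By the polar decomposition, the complementary basis is within Frobenius distance $O(\sqrt\eta)$ of an orthonormal basis of the Gaussian subspace. ∎

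## 4. The steepness of a source

Let $s$ have an upper semicontinuous log-concave density $f=e^{-V}$ with variance in $[1/2,2]$. For $\sigma>0$, let $U(t)=\inf_{t'}\{V(t')+|t-t'|/\sigma\}$. This convex function equals $V$ on an interval, which we call the *core*, and has slope $\pm1/\sigma$ outside it. Define the *modulus*
$$\omega(\sigma)=\sigma^2\int U'^2e^{-U}.$$
For example, $\omega(\sigma)$ has order $\sigma$ for a uniform source and $\sigma^2$ for a Gaussian. It has order $\sigma^{1+a}$ for the density proportional to $t^ae^{-t}$ with $0<a<1$.

**Lemma 5.** *The ratio $\omega(\sigma)/\sigma$ is nondecreasing and $O(1)$. The ratio $\omega(\sigma)/\sigma^2$ is nonincreasing and at most the Fisher information of $f$. The integral of $e^{-U}$ outside the core is at most $\omega(\sigma)$, and $\int e^{-U}dU'=\omega(\sigma)/\sigma^2$.*

*Proof.* On each side of the mode, use the height $e^{-U}$ as the variable. This gives $\omega(\sigma)=\int\min(\sigma^2|V'|,\sigma)\,|df|$, where $|V'|=\infty$ at a jump of $f$. The first two claims follow. The third holds because $\sigma|U'|=1$ outside the core. The fourth is integration by parts. ∎

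Let $\mathcal F_\sigma$ consist of the functions $F(y)=\int\tanh\frac{y-t}{2\sigma}\,d\alpha(t)$, where $\alpha\ge0$ has mass at most $1$. They satisfy
$$|F|\le1,\qquad0\le\sigma F'\le1,\qquad|F''|\le F'/\sigma,\qquad F'(y+z)\le e^{|z|/\sigma}F'(y).\tag{1}$$
Put $\Gamma(F)=\sigma\,\mathbb EF'(s)-\operatorname{Var}F(s)$.

**Lemma 6.** *Let $\sigma\le\sigma_0$, a small absolute constant, and write $\omega=\omega(\sigma)$. Every $F\in\mathcal F_\sigma$ satisfies*
$$\sigma\,\mathbb EF'\le\sqrt{\omega\,(\operatorname{Var}F+4\omega)},\qquad\Gamma(F)\le3\omega-\tfrac12\operatorname{Var}F .$$
*Some $F\in\mathcal F_\sigma$ has $\Gamma(F)\gtrsim\omega$, and hence $\operatorname{Var}F\le6\omega$.*

*Proof.* We have $\mathbb EF'\le\int F'e^{-U}=\int(F-\mathbb EF)U'e^{-U}$. Cauchy–Schwarz and Lemma 5 give the first inequality, which implies the second.

For the last claim, define $U$ at scale $2\sigma$ and take $\alpha=\sigma\,dU'$. Up to an additive constant, $F(y)=2\sigma\,\mathbb EU'(y-\vartheta)$, where $\vartheta$ is logistic with scale $\sigma$. Since $f(t+\vartheta)\le e^{|\vartheta|/2\sigma}e^{-U(t)}$, we get $\operatorname{Var}F\lesssim\omega(2\sigma)$.

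The core has probability at least $1/2$, so its length is at least $2\sigma$. Thus each $t$ in the support of $\alpha$ is an endpoint of an interval of length $\sigma$ on which $f\gtrsim e^{-U(t)}$. It follows that
$$\sigma\,\mathbb EF'\gtrsim\sigma\int e^{-U}d\alpha=\omega(2\sigma)/4 .$$
A small constant multiple of $F$ is the required function. ∎

## 5. Nearly separated data are dominated by a product

In this section and in Lemma 9, $P$ denotes the law of
$$y=s+z,\qquad z=D(s-\mathbb Es).\tag{2}$$
Here the $s_i$ are independent and log-concave, with densities $f_i$, moduli $\omega_i$ and variances in $[1/2,2]$, and $|\mathbb Es|\le1/2$. The matrix $D$ has zero diagonal, so $z_i$ is independent of $s_i$. Its rows satisfy $|D_i|\le\delta_i$ for some $\delta_i>0$. Put
$$B=\sum_i\big(\omega_i(\delta_i)+\delta_i^2\big).$$

**Lemma 7.** *Let $K$ exceed a large absolute constant, and let $B\le K^{-6}$. There is a product $Q$ of log-concave laws, with variances $O(1)$ and mean of norm at most $1$, such that*
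$$H^2(P,Q)+H^2\big(Q,\textstyle\prod_if_i\big)\lesssim K^2B$$
*and $P-\min(P,10Q)$ has mass $O(B/K^2)$.*

*Proof.* Define $U_i$ at scale $\sigma_i=K\delta_i$, and put $\bar\omega_i=\omega_i(\sigma_i)\le K^2\omega_i(\delta_i)$. Let $Q_i$ have density $e^{-U_i}/Z_i$. We have $f_i\le e^{-U_i}$ and $1\le Z_i\le1+\bar\omega_i$, so $H^2(Q_i,f_i)\lesssim\bar\omega_i$. The maximum density of $Q_i$ is $\Theta(1)$, so its variance is $O(1)$. Lemma 1(c) in each coordinate then bounds the mean of $Q$.

Put $\Psi_i(s,z)=U_i(s+z)-U_i(s)$ and $Y=\sum_i\Psi_i(s_i,z_i)$. Since $D$ has trace zero, $|\log\det(I+D)|\le\|D\|_F^2\le B$. The change of variables formula gives
$$\log\frac{dP}{dQ}(y)\le Y+B+K^2B.\tag{3}$$

Fix a real number $z$ and let $t=|z|/\sigma_i$. For $|a|\le|z|$ we have $f_i(s)\le e^te^{-U_i(s+a)}$. Also
$$|\mathbb EU_i'(s_i)|=\Big|\int U_i'\,(e^{-U_i}-f_i)\Big|\le\bar\omega_i/\sigma_i .$$
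Taylor's formula with integral remainder and Lemma 5 now give
$$|\mathbb E\Psi_i(s_i,z)|\le(t+t^2e^t)\,\bar\omega_i,\qquad\mathbb E|\Psi_i(s_i,z)|^q\le t^qe^t\,\bar\omega_i\quad(q=2,4).\tag{4}$$
The variable $|z_i|/\sigma_i$ has exponential tails at scale $O(1/K)$. Hence $\mathbb EY\lesssim K^2B$. By (3), this bounds the relative entropy and therefore $H^2(P,Q)$.

Next apply Lemma 3 with $\psi(t)=t_+^4$. The terms with $i\notin I$ vanish. Given $(s_j)_{j\notin I}$, the remaining terms $X_i$ are independent, so conditionally
$$\mathbb E\Big(\sum X_i\Big)^4\lesssim\Big(\sum|\mathbb EX_i|\Big)^4+\Big(\sum\mathbb EX_i^2\Big)^2+\sum\mathbb EX_i^4 .$$
Insert (4) and average over $(s_j)_{j\notin I}$, using Minkowski's inequality for the first two sums. We obtain
$$\mathbb EY_+^4\lesssim(K^2B)^4+B^2+B/K^2\lesssim B/K^2 .$$
So $\Pr(Y>1)\lesssim B/K^2$. On the event $Y\le1$, inequality (3) gives $dP/dQ\le10$. ∎

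## 6. Enforcing weak independence

Call $\hat G$ *$\beta$-weakly independent* if
$$\hat{\mathbb E}h_\Phi^2\le\beta\sum_i\hat{\mathbb E}|\Phi_i(y_i)|^2$$
for every test that is constant on bins and has $\hat{\mathbb E}\Phi_i=0$. The right side uses the marginals of $\hat G$ itself. So the condition can be checked, by an eigenvalue computation, without knowing the sources.

> **Subroutine 2** (Reweighting, with parameter $M$)
>
> 1. Let $w$ be the indicator of $[-n/\eta,n/\eta]^n$.
> 2. Among the tests above with $\sum_i\hat{\mathbb E}|\Phi_i|^2=1$, maximize $\tau=\hat{\mathbb E}h_\Phi^2$.
> 3. If $\tau>C_2\log^2M$, downweight by $h_\Phi$ and return to Step 2. Otherwise output $\hat G$.

**Lemma 8 (Correctness of Subroutine 2).** *Let $Q$ be a product of log-concave laws with variances $O(1)$ and mean of norm at most $1$. Suppose that $H^2(G,Q)\le\rho$ and that $G-\min(G,40Q)$ has mass at most $\zeta$, where $\zeta\ge\eta$. If $\rho$, $\zeta$ and $1/M$ are small, then the output is $O(\log^2M)$-weakly independent and*
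$$H^2(\hat G,G)\lesssim\zeta+\rho/M+\rho^2 .$$

*Proof.* Let $\ell$ be the mass removed so far, and assume inductively that it is small. Call a bin $a$ of coordinate $i$ *low* if $(wG)(y_i\in a)<Q_i(a)/2$. Call it *depleted* if $(wG)(y_i\in a)<Q_i(a)/M$. Both properties persist as $w$ decreases.

*Low bins have little mass.* Let $\lambda_i$ be the $Q_i$-mass of the low bins of coordinate $i$, and let $\lambda=\sum_i\lambda_i$. We have $H^2(wG,Q)\lesssim\rho+\ell$, so each $\lambda_i\lesssim\rho+\ell$.

Consider a set of coordinates whose $\lambda_i$ add up to $\lambda'\le1/4$. By independence, the event that one of them is in a low bin has $Q$-mass at least $7\lambda'/8$. Its $wG$-mass is at most $\lambda'/2$. Hence $\lambda'\lesssim\rho+\ell$. If $\lambda$ exceeded $1/4$, some set would have $\lambda'\in[1/8,1/4]$, a contradiction. Therefore $\lambda\lesssim\rho+\ell$.

*The good part.* Let $\nu$ be $w\min(G,40Q)$, restricted to the points with no depleted coordinate and at most one low coordinate. A bin has weighted mass below $Q_i(a)/M$ when it becomes depleted. The event of two low coordinates has $Q$-mass at most $\lambda^2/2$. So the total mass ever placed in the bad part is at most
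$$\zeta+\lambda/M+20\lambda^2.\tag{5}$$

*The good part has a small score.* Split the maximizing test as $\Phi'+\Phi''$, where $\Phi''$ is its restriction to the low bins. Let $a$ be a low bin that is not depleted. Under $Q$, given $y_i\in a$, the variable $\langle\Phi_i(a),(1,y)\rangle$ has exponential tails at scale $|\Phi_i(a)|$. Truncate it at $C|\Phi_i(a)|\log M$, and bound the tail using $\nu\le40Q$. This gives
$$\int_{y_i\in a}\langle\Phi_i(a),(1,y)\rangle^2d\nu\lesssim|\Phi_i(a)|^2\,(wG)(y_i\in a)\log^2M .$$
At most one term of $h_{\Phi''}$ is nonzero on the support of $\nu$. Hence $\int h_{\Phi''}^2d\nu\lesssim\log^2M$.

For the other part, $\sum_i\mathbb E_Q|\Phi'_i|^2\le2$. Let $m_i=\mathbb E_Q\Phi_i'$ and $\phi=\sum_i\langle\Phi_i'(y_i),m_i/|m_i|\rangle$. Then $\mathbb E_Q\phi=\sum_i|m_i|$ and $\operatorname{Var}_Q\phi\le2$. By maximality, $\widehat{\operatorname{Var}}\,\phi\le\tau$. Since $\hat{\mathbb E}\Phi_i'=-\hat{\mathbb E}\Phi_i''$, Cauchy–Schwarz gives $|\hat{\mathbb E}\phi|\le\sqrt\lambda$. Lemma 1(c) now yields $(\sum_i|m_i|)^2\lesssim1+(\rho+\ell)\tau$. Apply Lemma 2 to the test $(\Phi_i'-m_i)_i$ and use $\nu\le40Q$. Altogether,
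$$\int h_\Phi^2\,d\nu\lesssim\log^2M+(\rho+\ell)\tau .$$
This is at most $\tau/4$ when $C_2$ is large, whereas $\int h_\Phi^2w\,dG\ge\tau/2$.

*Conclusion.* Step 1 removes mass $O(\zeta)$. By (5), the total mass removed after the current step is $O(\zeta+(\rho+\ell)/M+(\rho+\ell)^2)$. So the bound $\ell\le C(\zeta+\rho/M+\rho^2)$ is preserved for a suitable $C$. ∎

## 7. Improving the separating matrix

We choose five absolute constants in this order: $L$ large, $c_0$ small, $c$ small, $K$ large and $\Lambda$ large. In Lemmas 9 and 10, hidden constants do not depend on them.

### 7.1 Statistics of the reweighted data

Write $y_{-i}$ for $y$ with its $i$th coordinate set to zero.

**Lemma 9.** *In the model (2), assume that $B\le1$, that $\|D\|_F\le c_0$, and that all variances are within $c_0$ of $1$. Let $\hat G$ be $\beta$-weakly independent with $H^2(\hat G,P)\le\zeta$, where $\beta\ge1$ and $\beta\zeta\le1/2$. Then there are numbers $e_i$ with*
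$$\sum_ie_i^2\lesssim\beta\zeta+\|D\|_F^2$$
*such that the following holds for all $i$, all $\sigma\in[L\delta_i,\sigma_0]$ and all $F\in\mathcal F_\sigma$. With $N^2=\omega_i(\sigma)+\sigma^2+\operatorname{Var}F(s_i)+e_i^2$,*
$$\sigma\,|\hat{\mathbb E}F'(y_i)-\mathbb EF'(s_i)|+|\widehat{\operatorname{Var}}F(y_i)-\operatorname{Var}F(s_i)|\lesssim e_iN+N^2/L,\tag{6}$$
$$\big|\widehat{\operatorname{Cov}}(F(y_i),y_{-i})-\mathbb EF'(s_i)\,D_i\big|\lesssim e_iN+(1/L+c_0)\,\delta_i\,\mathbb EF'(s_i).\tag{7}$$

*Proof.* For each $i$, choose any admissible $\sigma_i$ and $F_i$. Put $F_i^\circ=F_i-\mathbb EF_i(s_i)$, and choose any $\phi_i\in\{F_i^\circ,\ \sigma_iF_i',\ (F_i^\circ)^2\}$. Let
$$N_i^2=\omega_i(\sigma_i)+\sigma_i^2+\operatorname{Var}F_i(s_i)+\hat{\mathbb E}(F_i^\circ)^2+\sigma_i\hat{\mathbb E}F_i' .$$
By (1) and Lemma 6, $|\phi_i'|\le4F_i'$ and $\mathbb E\phi_i(s_i)^2+\hat{\mathbb E}\phi_i^2\lesssim N_i^2$. Together with Lemma 5, they also give
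$$|\mathbb E_P\phi_i(y_i)-\mathbb E\phi_i(s_i)|\lesssim\delta_i\,\mathbb EF_i'(s_i)\lesssim\min\big(\sqrt{\omega_i(\delta_i)}\,N_i,\ N_i^2/L\big).\tag{8}$$

*A second moment bound under $P$.* Let $l_i$ be affine functions of $(s_j)_{j\ne i}$ with $\sum_i\|l_i\|_2^2N_i^2\lesssim1$. We claim that
$$\mathbb E_P\Big(\sum_i\big(\phi_i(y_i)-\mathbb E\phi_i(s_i)\big)\,l_i\Big)^2\lesssim1.\tag{9}$$
With $s_i$ in place of $y_i$, this is Lemma 2. For a small absolute constant $c_1$, and $L\ge2/c_1$, the bounds (1) give
$$|\phi_i(y_i)-\phi_i(s_i)|\,|l_i|\lesssim\|l_i\|_2\,\delta_iF_i'(s_i)\exp\Big(\frac{c_1|z_i|}{\delta_i}+\frac{c_1|l_i-\mathbb El_i|}{\|l_i\|_2}\Big).$$
The right side is convex in $(z_i,l_i-\mathbb El_i)$. Apply Lemma 3 with $\psi(t)=t_+^2$, and treat the sums over $I$ and over its complement separately. In each sum, the exponential factors have bounded second moments and are independent of all the factors $F_i'(s_i)$. So the second moment is at most a constant times
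$$\sum_i\|l_i\|_2^2\,\delta_i^2\,\mathbb EF_i'^2+\Big(\sum_i\|l_i\|_2\,\delta_i\,\mathbb EF_i'\Big)^2\lesssim1+B,$$
by (1) and (8). This proves (9).

*Scalar statistics.* Take each $l_i$ to be a constant. Weak independence, (9) and Lemma 1(c) give
$$\sum_i(\hat{\mathbb E}\phi_i-\mathbb E_P\phi_i)^2/N_i^2\lesssim\beta\zeta.\tag{10}$$

*Covariances.* Take vectors $u_i$ with $u_{ii}=0$ and $\sum_i|u_i|^2N_i^2\le1$. Put
$$h=\sum_i\big(F_i(y_i)-\hat{\mathbb E}F_i\big)\langle u_i,y\rangle,$$
so that $\hat{\mathbb E}h^2\le\beta$. Write $\langle u_i,y\rangle=l_i+a_i(s_i-\mathbb Es_i)$, where $l_i$ does not involve $s_i$. Then $\|l_i\|_2\lesssim|u_i|$, and $|a_i|$ is at most $|u_i|$ times the norm of column $i$ of $D$. Split $h=h_1+h_2$ accordingly.

By (8), (9) and (10), $\mathbb E_Ph_1^2\lesssim1$. Also $\mathbb E_P(F_i(y_i)-\hat{\mathbb E}F_i)^2\lesssim N_i^2$, so $\mathbb E_P|h_2|\lesssim\|D\|_F$. With $\mu=\min(\hat G,4P)$, Lemma 1 gives
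$$|\hat{\mathbb E}h-\mathbb E_Ph_1|\le\Big|\int h\,d(\hat G-\mu)\Big|+\Big|\int h_1\,d(\mu-P)\Big|+\int|h_2|\,d\mu\lesssim\sqrt{\beta\zeta}+\|D\|_F .$$
By (10), $\mathbb E_Ph_1$ is within $O(\sqrt{\beta\zeta})$ of $\sum_i\operatorname{Cov}_P(F_i(y_i),l_i)$. Write this last sum as $\sum_i\langle u_i,g_i\rangle$, with $g_{ii}=0$. Taking the supremum over the $u_i$,
$$\sum_i\big|\widehat{\operatorname{Cov}}(F_i(y_i),y_{-i})-g_i\big|^2/N_i^2\lesssim\beta\zeta+\|D\|_F^2.\tag{11}$$

To compute $g_i$, note that by (1), for fixed $z$,
$$\mathbb EF_i(s_i+z)=\mathbb EF_i(s_i)+\big(z+O(z^2e^{|z|/\sigma_i}/\sigma_i)\big)\,\mathbb EF_i'(s_i).$$
Moreover, $\operatorname{Cov}(z_i,l_i)=\langle D_i,u_i\rangle+O(c_0\delta_i|u_i|)$. Hence
$$|g_i-\mathbb EF_i'(s_i)D_i|\lesssim(1/L+c_0)\,\delta_i\,\mathbb EF_i'(s_i).$$

*Conclusion.* Let $e_i^2$ be the supremum of the $i$th terms in (10) and (11) over all choices for row $i$. The choices in different rows were unconstrained, so $\sum_ie_i^2$ obeys the stated bound. By (8) and (10), $N_i^2\lesssim N^2+e_iN_i+N_i^2/L$, and hence $N_i\lesssim N$. Now (6) and (7) follow. ∎

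### 7.2 One round

Call a distribution of $x\in\mathbb R^n$ a *prepared instance* if it is within squared Hellinger distance $\eta$ of a law under which
$$s=(I+\Theta^*)x$$
has independent log-concave coordinates. We require that $\Theta^*$ has zero diagonal, $\|\Theta^*\|_F^2\le\eta$, $|\mathbb Es|\le1/4$, and the variances are within $c_0/2$ of $1$.

Let $\Theta$ be the current estimate, also with zero diagonal. Write $\theta_i$ and $\theta_i^*$ for the rows, and put $d_i=\theta_i-\theta_i^*$. With $\omega_i$ the modulus of $s_i$, define
$$\pi_i(r)=\omega_i(r)+\Lambda r^2,\qquad\mathcal B=\sum_i\pi_i(|d_i|).$$
The *scales* are the powers of two in $[\eta/n,\ \sigma_0/3L]$. The smallest is $r_{\min}$.

> **Subroutine 3** (One round)
>
> 1. Run Subroutine 2 on $y=(I+\Theta)x$ with $M=K^4$.
> 2. For each $i$ and each scale $r$, put $\sigma=3Lr$ and maximize $\hat\Gamma(F)=\sigma\hat{\mathbb E}F'(y_i)-\widehat{\operatorname{Var}}F(y_i)$ over $\mathcal F_\sigma$. If the maximum is at most $\Lambda\sigma^2$, set $v_{i,r}=\theta_i$. Otherwise set $v_{i,r}=\widehat{\operatorname{Cov}}(F(y_i),y_{-i})/\hat{\mathbb E}F'(y_i)$.
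> 3. For each $i$, find the largest $r$ with $|v_{i,r}|\ge0.4r$. If there is one, shorten $v_{i,r}$ to length at most $2r$ and subtract it from $\theta_i$.

With $\alpha$ supported on a fine grid, Step 2 is a concave quadratic program.

Assume that $\mathcal B$ and $\eta$ are below a small constant that depends on $K$ and $\Lambda$. We first put $y$ in the form (2). Under the model, $y=(I+D')s$ with $D'=(\Theta-\Theta^*)(I+\Theta^*)^{-1}$. Rescale $s_i$ by $1+D'_{ii}$ and translate it to have the mean of $y_i$. By Lemma 5, this changes $\omega_i$ by a factor of at most $2$. We obtain (2) with
$$|D_i-d_i|\le c_0|d_i|,\qquad\delta_i=2|d_i|+r_{\min},\qquad B\lesssim\mathcal B+\eta,\qquad\|D\|_F^2\lesssim\mathcal B/\Lambda .$$
By Lemmas 1(b) and 7, Lemma 8 applies with $\rho\lesssim\eta+K^2B$ and $\zeta\lesssim\eta+B/K^2$. Thus $H^2(\hat G,P)\lesssim\eta+\mathcal B/K^2$. Take the numbers $e_i$ from Lemma 9, and put $\epsilon_i=e_i^2+\Lambda|\theta_i^*|^2$. Then
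$$\sum_i\epsilon_i\lesssim\Big(\frac{\log^2K}{K^2}+\frac1\Lambda\Big)\mathcal B+(\log^2K+\Lambda)\,\eta.\tag{12}$$

**Lemma 10.** *If $r\ge|d_i|$ and $\epsilon_i\le c\,\pi_i(r)$, then $|v_{i,r}-d_i|\le r/20$.*

*Proof.* We have $\delta_i\le3r$, so Lemma 9 applies at $\sigma=3Lr$. Put $\pi=\pi_i(\sigma)$ and $\gamma=\sqrt c+1/L$. By (6), for all $F\in\mathcal F_\sigma$,
$$|\hat\Gamma(F)-\Gamma(F)|\lesssim\gamma\,(\pi+\operatorname{Var}F).\tag{13}$$
The function provided by Lemma 6 therefore gives $\omega_i(\sigma)\lesssim\max\hat\Gamma+\gamma\pi$. Hence $\pi\lesssim\max\hat\Gamma+\Lambda\sigma^2$.

If $\max\hat\Gamma\le\Lambda\sigma^2$, then $\Lambda|\theta_i^*|^2\le c\pi\lesssim c\Lambda\sigma^2$. In this case $|v_{i,r}-d_i|=|\theta_i^*|\lesssim\sqrt c\,\sigma$.

Otherwise, the maximizer satisfies $\sigma\hat{\mathbb E}F'\ge\hat\Gamma(F)\gtrsim\pi$. By (13) and the upper bound on $\Gamma$ in Lemma 6, $\operatorname{Var}F\lesssim\pi$, so $N^2\lesssim\pi$. Then (6) gives $\mathbb EF'/\hat{\mathbb E}F'=1+O(\gamma)$, and (7) gives
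$$|v_{i,r}-d_i|\lesssim\sqrt c\,\sigma+(\gamma+c_0)\,r .$$
Both bounds are at most $r/20$ by the choice of $L$, $c_0$ and $c$. ∎

**Lemma 11 (Correctness of Subroutine 3).** *If $\mathcal B$ and $\eta$ are below a small absolute constant, then the new value of $\mathcal B$ is at most $\mathcal B/2+O(\eta)$.*

*Proof.* Fix $i$, and let $d_i'$ be its new error. Let $r_1$ be the smallest scale with $r_1\ge|d_i|$. Let $r_2$ be the smallest scale with $r_2\ge r_1$ and $\epsilon_i\le c\pi_i(r_2)$. Both exist by the smallness assumption.

Lemma 10 applies at every scale $r\ge r_2$. For $r\ge4r_2$ it gives $|v_{i,r}|\le0.3r$. So the chosen scale is at most $2r_2$, and $|d_i'|\le5r_2$. There are three cases, each using Lemma 5.

- If $r_2>r_1$, then $\pi_i(|d_i'|)\le100\,\pi_i(r_2/2)\le100\,\epsilon_i/c$.
- If $r_2=r_1=r_{\min}$, then $\pi_i(|d_i'|)\lesssim\eta/n$.
- Otherwise $r_2=r_1<2|d_i|$, so $|v_{i,r_1}|\ge0.45r_1$. The chosen scale is then $r_1$ or $2r_1$, and no shortening occurs. Thus $|d_i'|\le r_1/10\le|d_i|/5$, and $\pi_i(|d_i'|)\le\pi_i(|d_i|)/5$.

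Sum over $i$ and apply (12). Since $K$ and $\Lambda$ are chosen after $c$, the coefficient of $\mathcal B$ is at most $1/2$. ∎

## 8. Putting things together

The initial value of $\mathcal B$ can be of order $\sqrt{n\eta}$, which is too large for Lemma 11. We therefore smooth the sources with Gaussian noise and remove the noise gradually.

> **Algorithm 1** (Agnostic ICA)
>
> **Input:** Samples from $G$ and the parameters $k,\Delta,R,\eta$.
>
> 1. Run Subroutine 1 to obtain the coordinates $x$. Set $\Theta=0$.
> 2. Let $t$ decrease from $\sqrt{c_0}/2$ by factors of $1-\eta/n$ until $t\le\eta/n$. For each value of $t$, run a constant number of rounds of Subroutine 3 on $x+tZ$, where $Z$ is fresh standard Gaussian noise.
> 3. Run Subroutine 2 on $y=(I+\Theta)(x+tZ)$ with $M=K^4$.
> 4. Output the product of the $n$ binned marginals of $\hat G$, mapped back to the original coordinates.

*Proof of Theorem 1.* Take $M_0$ from Lemma 4. Define $I+\Theta^*$ by scaling the rows of $M_0^{-1}$ to have unit diagonal. Under $P$, the vector $s=(I+\Theta^*)x$ has independent coordinates, and $\|\Theta^*\|_F^2\le C(k,\Delta)\eta$.

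The Gaussians $Z$ and $(I+\Theta^*)^{-1}Z$ are at squared Hellinger distance $O(\|\Theta^*\|_F^2)$. Enlarge $\eta$ by a factor depending on $k$ and $\Delta$, and use this value from Step 2 on. Then each $x+tZ$ is a prepared instance with the same $\Theta^*$ and with log-concave sources $s_i+tZ_i$.

At the first value of $t$, these sources have Fisher information at most $4/c_0$. So $\mathcal B\lesssim\eta$ by Lemma 5. When $t$ decreases, each source changes by $O(\eta/n)$ in total variation, and each $\Gamma(F)$ changes by $O(\eta/n)$. By Lemma 6, the new value of $\mathcal B$ is $O(\mathcal B+\eta)$. By Lemma 11, a constant number of rounds restores the previous bound. Hence $\mathcal B\lesssim\eta$ throughout.

At the end, Lemma 7 shows that $y$ is within squared Hellinger distance $O(\eta)$ of a log-concave product $\prod_if_i$. Apply Lemmas 1(b) and 8 with this product as $Q$. The output $\hat G$ is $O(1)$-weakly independent, and $H^2(\hat G,\prod_if_i)\lesssim\eta$.

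Let $\hat p_i(a)$ and $p_i(a)$ be the probabilities of bin $a$ of coordinate $i$ under $\hat G$ and $f_i$. Define
$$\phi_i=\frac{\hat p_i-p_i}{\hat p_i+p_i},\qquad J=\sum_{i,a}\frac{(\hat p_i(a)-p_i(a))^2}{\hat p_i(a)+p_i(a)} .$$
The two means of $\sum_i\phi_i(y_i)$ differ by $J$, and both of its variances are $O(J)$. Lemma 1(c) gives $J^2\lesssim\eta J$. Hence $\sum_iH^2(\hat p_i,p_i)\le J\lesssim\eta$.

A translation by $a$ changes a bounded unimodal density by $O(|a|)$ in total variation. So binning and the remaining noise each cost $O(\eta/n)$ per coordinate. Subadditivity and the triangle inequality now give $H^2(\hat P,P)\lesssim\eta$. There are polynomially many rounds, each taking polynomial time. ∎

*Proof of Corollary 2.* Suppose the source is known up to translation and scaling. Replace each histogram by the nearest such copy, found by a grid search in two parameters. This increases $H$ by only a constant factor. For uniform distributions on two sets we have $d_{TV}\le H^2$, which settles $p=\infty$.

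For $p<\infty$, multiply each sample by $T^{1/p}$, with an independent $T\sim\mathrm{Gamma}(n/p+1,1)$. By [And17, Chapter 3], this maps the uniform law on $AB_p^n$ to the law of $AS$, where the $S_i$ are independent with density proportional to $e^{-|t|^p}$. Their fourth cumulant is nonzero. We therefore obtain a model $\hat AS+\hat b$ at Hellinger distance $O_p(\sqrt\eta)$.

By symmetry, $\hat AS-\hat b$ is equally close. The Hellinger affinity of a log-concave law and its translate is even and log-concave in the translation. So $\hat AS$ is also at distance $O_p(\sqrt\eta)$.

For symmetric convex bodies of equal volume, the total variation distance equals that between the laws of the directions $X/|X|$. Hence some dilate $r\hat AB_p^n$ has error $O_p(\sqrt\eta)$. On that body, $\|\hat A^{-1}X\|_p^n$ is uniform in $[0,r^n]$. Twice its median over the original samples estimates $r^n$ within a factor $1+O_p(\sqrt\eta)$. ∎

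## 9. Hardness without the hypotheses

Under the assumption of Theorem 3, two problems in dimension $d$ are hard with polynomially many samples. In each, one must distinguish the following samples from samples whose last entry is independent and uniform.

- **LWE** [Reg09, ACPS09]. A sample is $(a,\langle a,u\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^d$. Here $q$ is any sufficiently large polynomially bounded prime. The error $e$ and the entries of the secret $u$ have absolute value at most $d$, except with negligible probability.
- **Continuous LWE** [BRST21]. A sample is $(a,\gamma\langle a,u\rangle+e\bmod1)$. Here $a$ has density $e^{-\pi|a|^2}$, $u$ is a secret unit vector, $\gamma=2\sqrt d$, and $e$ is Gaussian of width $1/d$.

*Proof of Theorem 3.* In each part, we map the uniform case to a fixed ICA model $P_0$. We map the other case to data for an ICA model $P_1$ with $d_{TV}(P_0,P_1)\ge0.9$. Given an output density $\hat p$, we can estimate $d_{TV}(\hat P,P_0)=\mathbb E_{P_0}(1-\hat p/p_0)_+$ by sampling. This separates the two cases.

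(a) Take $q$ and an integer $m$, both at least $Cd^2/\eta$. Given an LWE sample $(a,b)$, draw $g\in[0,1]^d$, $v\in[0,1/20]$ and $j\in\{0,\dots,m-1\}$ uniformly. Output
$$x=\frac{a+g}{q},\qquad x_0=\frac{j+\operatorname{frac}(b/q+v)}{m}.$$
If $b$ is uniform, this vector is uniform on the unit cube, which is $P_0$.

Otherwise $b/q\equiv\langle u,x\rangle+e'\pmod1$ with $|e'|\le2d^2/q$. The output is then within total variation distance $O(d^2/q+d^2/m)\le\eta/2$ of the law $P_1$ of
$$\Big(x,\ \frac{j+v}{m}+\frac{\langle u,x\rangle}{m}\Big).$$
This is a well-conditioned ICA model. Its sources are the coordinates of $x$ and the variable $(j+v)/m$. After standardization, their fourth cumulants are close to $-6/5$. The support of $P_1$ meets the cube in volume at most $1/20$.

(b) Accept a continuous LWE sample $(a,b)$ with probability $(1+\varepsilon\cos2\pi b)/2$, where $\varepsilon=1/(100\gamma^2)$, and keep $a$. If $b$ is uniform, the kept vector is Gaussian. Otherwise its density is proportional to
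$$e^{-\pi|a|^2}\big(1+\varepsilon'\cos(2\pi\gamma\langle a,u\rangle)\big),\qquad\varepsilon/2\le\varepsilon'\le\varepsilon .$$
The logarithm of the second factor has second derivative at most $1$ along $u$. So this is a rotated product of log-concave densities. Its squared Hellinger distance from the Gaussian is $\Omega(\varepsilon^2)$. Concatenating $C/\varepsilon^2$ kept vectors gives the required models in dimension $O(d^3)$. ∎
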